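# A SHORT PROOF OF THE CONSISTENCY OF RECURSIVE KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider the recursive estimate $f_n(x)=n^{-1}\sum_{i\le n}h_i^{-d}K((x-X_i)/h_i)$ of a density $f$ on $\mathbb R^d$, built from an independent sample, a bounded density $K$, and positive numbers $h_n\to0$. Devroye showed that, under a regularity condition on $f$, $K$ and the point $x$, the estimate converges to $f(x)$ in probability if $nh_n^d\to\infty$, and with probability one if $nh_n^d/\log\log n\to\infty$. We give a short self-contained proof with the same hypotheses. Its only probabilistic tools are Markov's inequality and the Borel–Cantelli lemma. A separate short argument shows that $\int|f_n-f|\to0$ with probability one, for all densities $f$ and $K$, if $h_n\to0$ and $n^{-2}\sum_{i\le n}h_i^{-d}\to0$.

## 1. Introduction.

Suppose that independent random vectors $X_1,X_2,\dots$ are drawn from a density $f$ on $\mathbb R^d$. Given a probability density $K$ and positive numbers $h_1,h_2,\dots$, write $K_h(u)=h^{-d}K(u/h)$. The recursive estimate of Wolverton and Wagner [18] and Yamato [19] is

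$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_i}(x-X_i).\tag{1}$$

We are concerned with the conditions

$$h_n\to0,\tag{2}$$

$$nh_n^d\to\infty,\tag{3}$$

$$nh_n^d/\log\log n\to\infty.\tag{4}$$

The sequence $\{h_n\}$ is never assumed to be monotone. If the latest bandwidth is used in every term of (1), one gets the estimate of Rosenblatt [17] and Parzen [16],

$$g_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i).\tag{5}$$

For a general account of both estimates, see Devroye and Györfi [8].

The main theorem of Devroye [5, Theorem 2] concerns bounded $K$ and points $x$ satisfying Condition A below. It states that $f_n(x)\to f(x)$ in probability under (2) and (3), and with probability one (w.p.1) under (2) and (4). Under mild further assumptions (4) is also necessary for convergence w.p.1 (Deheuvels [4]; see [5, Remark 2]). The proof in [5] bounds the variances, applies Bennett's inequality [1], and then quotes a criterion of Prokhorov's type that reduces the strong law of large numbers to a condition on dyadic blocks [13, p. 253]. That criterion contains the hard step, which is to control all the partial sums within a block at once. Its usual proof uses symmetrization and a maximal inequality.

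This step can be avoided because the terms of (1) are nonnegative. The sequence $nf_n(x)$ is nondecreasing, so it suffices to prove convergence along the single sequence $n_k=\lceil e^{\sqrt k}\rceil$, whose successive ratios tend to 1. Along this sequence $\log\log n$ is of order $\log k$, and a crude exponential bound is already summable. Nonnegativity also gives that bound in a few lines, with no variance calculation.

The ingredients are classical, and our contribution is to combine them into a short proof under (4). Interpolation by monotonicity is the device of Etemadi's proof of the strong law [9]. It is used with second-moment bounds by Csörgő, Tandori and Totik [3], Janisch [12] and Luzia [14], the last of whom also takes one subsequence with ratios tending to 1. The exponential bound is a weak form of those of Chernoff [2] and Hoeffding [11].

In Section 2 we prove the main theorem, and then the second-moment and integral convergence theorems of [5]. Section 3 applies the method to an estimate of Deheuvels. The one lemma we need, on the bias, is proved in the Appendix.

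## 2. Main Results.

Call $x$ a *Lebesgue point* of $f$ if $\int_{\|y\|\le r}|f(x-y)-f(x)|\,dy=o(r^d)$ as $r\to0$. As in [5], we say that **Condition A** holds in each of these three cases:

(i) $f$ is continuous at $x$, and $\|u\|^dK(u)\to0$ as $\|u\|\to\infty$;

(ii) $f$ is bounded and has $x$ as a Lebesgue point;

(iii) $K$ has compact support and $f$ has $x$ as a Lebesgue point.

When $K$ is bounded we put $M=\sup K$.

**THEOREM 1** (Devroye [5, Theorem 2]). *Assume that $K$ is a bounded density and that Condition A and (2) hold. Then (3) implies that $f_n(x)\to f(x)$ in probability, and (4) implies that $f_n(x)\to f(x)$ w.p.1.*

*Proof of Theorem 1.* Let $S$ be a sum of independent random variables $Z_1,\dots,Z_n$ with values in $[0,b]$, and let $m=ES$. We claim that

$$P\{|S-m|\ge\varepsilon(1+m)\}\le2e^{-\varepsilon^2/b},\qquad0<\varepsilon\le1.\tag{6}$$

Take $s=\pm\varepsilon$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $e^{sz}\le1+(s+s^2)z$ for $0\le z\le1$. Hence

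$$Ee^{sS/b}\le\prod_{i=1}^n\bigl(1+(s+s^2)EZ_i/b\bigr)\le e^{(s+s^2)m/b}.$$

Markov's inequality gives $P\{s(S-m)\ge s^2(1+m)\}\le e^{-s^2/b}$, and the two signs together give (6).

Now take $S=f_n(x)$. Its mean $m_n=n^{-1}\sum_{i\le n}(K_{h_i}*f)(x)$ tends to $f(x)$, by (2) and the Lemma in the Appendix. Its terms lie in $[0,b_n]$, where

$$b_n=\frac Mn\max_{i\le n}h_i^{-d}.$$

If $c_n$ eventually increases to $\infty$ and $h_n^{-d}=o(c_n)$, then $\max_{i\le n}h_i^{-d}=o(c_n)$ as well. Indeed, given $\eta>0$, we have $h_i^{-d}\le\eta c_i\le\eta c_n$ for all $i\le n$ outside a fixed finite set. Taking $c_n=n$, we see that (3) gives $b_n\to0$, and (6) proves convergence in probability.

Taking $c_n=n/\log\log n$, we see that (4) gives $b_n\log\log n\to0$. For $n_k=\lceil e^{\sqrt k}\rceil$ it follows that $b_{n_k}\log k\to0$, so the bound (6) for $f_{n_k}(x)$ is at most $2k^{-2}$ when $k$ is large. By the Borel–Cantelli lemma, $f_{n_k}(x)\to f(x)$ w.p.1. Finally, $nf_n(x)$ is nondecreasing in $n$, so

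$$\frac{n_k}{n_{k+1}}\,f_{n_k}(x)\le f_n(x)\le\frac{n_{k+1}}{n_k}\,f_{n_{k+1}}(x),\qquad n_k\le n\le n_{k+1}.\tag{7}$$

Since $n_{k+1}/n_k\to1$, both bounds tend to $f(x)$ w.p.1. ∎

*Remark 1. (Other bandwidth conditions).* Devroye also considers the conditions

$$v_n:=n^{-2}\sum_{i=1}^nh_i^{-d}\to0\tag{8}$$

and

$$\sum_{n=1}^\infty n^{-2}h_n^{-d}<\infty.\tag{9}$$

Condition (8) follows from (3), and hence from (4), because $v_n\le n^{-1}\max_{i\le n}h_i^{-d}$. It also follows from (9), by dominated convergence in $v_n=\sum_{i\le n}(i/n)^2\,i^{-2}h_i^{-d}$. In [5], condition (9) is handled by Kolmogorov's strong law. Inequality (7) replaces that result too, in the manner of [3] and [12].

**THEOREM 2** (Devroye [5, Theorem 3]). *Assume that $K$ is a bounded density and that Condition A and (2) hold. Then (8) implies that $E(f_n(x)-f(x))^2\to0$, and (9) implies that $f_n(x)\to f(x)$ w.p.1.*

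*Proof of Theorem 2.* The variables $K_{h_i}(x-X_i)$ lie in $[0,Mh_i^{-d}]$, and by the Lemma their means are bounded by some constant $c$. Hence $\operatorname{Var}f_n(x)\le cMv_n$. Since $m_n\to f(x)$, the first assertion follows.

For the second, fix $q>1$ and let $n_k=\lceil q^k\rceil$. If $n_k\ge i$ then $q^k\ge i/2$, so

$$\sum_kv_{n_k}=\sum_ih_i^{-d}\sum_{k:\,n_k\ge i}n_k^{-2}\le\frac4{1-q^{-2}}\sum_ii^{-2}h_i^{-d}<\infty.$$

Thus $\sum_k(f_{n_k}(x)-m_{n_k})^2$ has finite mean, and $f_{n_k}(x)\to f(x)$ w.p.1. By (7), the lower and upper limits of $f_n(x)$ lie in $[f(x)/q,\,qf(x)]$ w.p.1. Let $q\downarrow1$ along a sequence. ∎

We turn to integral convergence. In [5] it is deduced from the pointwise theorems through a result of Glick [10]. A direct proof is shorter and needs fewer hypotheses. For $g_n$ the next theorem is due to Devroye [6]. The martingale argument in its proof is the method of bounded differences (see McDiarmid [15]), which Devroye [7] applied to $g_n$. It works equally well when the terms have different bandwidths.

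**THEOREM 3.** *Let $f$ and $K$ be any densities, and assume (2). Then (8) implies that $\int|f_n-f|\to0$ w.p.1, and (3) implies that $\int|g_n-f|\to0$ w.p.1.*

*Proof of Theorem 3.* Write either estimate as $p_n(x)=n^{-1}\sum_{i\le n}K_{h_{ni}}(x-X_i)$, where $h_{ni}=h_i$ or $h_{ni}=h_n$. Put $J_n=\int|p_n-f|$. Replacing $K$ by another density $K'$ changes every $J_n$ by at most $\int|K-K'|$, so we may assume that $K$ is bounded.

We first show that $EJ_n\to0$. By continuity of translation in $L_1$ and dominated convergence,

$$\|K_h*f-f\|_1\le\int K(u)\,\|f(\cdot-hu)-f\|_1\,du\to0\qquad(h\to0).$$

Averaging gives $\int|Ep_n-f|\to0$. For $D_n=p_n-Ep_n$, independence and the hypothesis give

$$E\int D_n^2\le n^{-2}\sum_{i=1}^n\int K_{h_{ni}}^2\le Mn^{-2}\sum_{i=1}^nh_{ni}^{-d}\to0.$$

Since $p_n\ge0$, we have for every $\eta>0$

$$(f-p_n)^+\le|f-Ep_n|+\min(f,|D_n|)\le|f-Ep_n|+\min(f,\eta)+D_n^2/\eta.$$

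Both $p_n$ and $f$ are densities, so $J_n=2\int(f-p_n)^+$ (Scheffé's identity). Hence $\limsup EJ_n\le2\int\min(f,\eta)$, which tends to 0 with $\eta$.

Next, $J_n-EJ_n$ is the sum of the $n$ differences

$$V_i=E\{J_n\mid X_1,\dots,X_i\}-E\{J_n\mid X_1,\dots,X_{i-1}\}.$$

Moving one observation changes $J_n$ by at most $2/n$, so $|V_i|\le2/n$ by independence. Also $V_i$ has mean zero given $X_1,\dots,X_{i-1}$. For $0<\varepsilon\le1$, the inequality $e^u\le1+u+u^2$ therefore yields

$$E\{e^{\varepsilon nV_i/2}\mid X_1,\dots,X_{i-1}\}\le e^{\varepsilon^2}.$$

Conditioning successively, we get $Ee^{\varepsilon n(J_n-EJ_n)/2}\le e^{n\varepsilon^2}$. By Markov's inequality, $P\{J_n\ge EJ_n+4\varepsilon\}\le e^{-n\varepsilon^2}$, and the Borel–Cantelli lemma completes the proof. ∎

*Remark 2. (Comparison with the integral theorem of [5]).* By Remark 1, Theorem 3 contains every assertion of [5, Theorem 4]. That theorem takes $K$ bounded, assumes a global form of Condition A, and requires (4) or (9) for the convergence of $f_n$ w.p.1.

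## 3. A Note on the Estimate of Deheuvels.

Put $H_n=\sum_{i\le n}h_i^d$. The recursive estimate of Deheuvels (see [4], [5]) is

$$\tilde f_n(x)=H_n^{-1}\sum_{i=1}^nK((x-X_i)/h_i).$$

The proof of Theorem 1 applies to it, with $H_n$ in the role of $n$.

**THEOREM 4** (Devroye [5, Theorem 5]). *Assume that $K$ is a bounded density, that Condition A and (2) hold, and that $H_n\to\infty$. Then $\tilde f_n(x)\to f(x)$ w.p.1.*

*Proof of Theorem 4.* The mean of $\tilde f_n(x)$ is the weighted average $H_n^{-1}\sum_{i\le n}h_i^d(K_{h_i}*f)(x)$. It tends to $f(x)$ by the Lemma, since $H_n\to\infty$. Let $n_k$ be the first $n$ with $H_n\ge k$. Inequality (6) applies to $\tilde f_{n_k}(x)$ with $b=M/k$, and the bounds are summable in $k$. Hence $\tilde f_{n_k}(x)\to f(x)$ w.p.1.

Since $H_n\tilde f_n(x)$ is nondecreasing, (7) holds for $\tilde f_n$ with the ratios $H_{n_k}/H_{n_{k+1}}$ and $H_{n_{k+1}}/H_{n_k}$. These tend to 1 because $k\le H_{n_k}\le k+\sup_ih_i^d$. ∎

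## APPENDIX

The following is the standard lemma on the bias (compare [16] and [5, Lemma 2]).

**LEMMA.** *For a bounded density $K$, Condition A implies that $(K_h*f)(x)\to f(x)$ as $h\to0$.*

*Proof.* For every $R>0$, the difference $|(K_h*f)(x)-f(x)|$ is at most

$$Mh^{-d}\int_{\|y\|\le Rh}|f(x-y)-f(x)|\,dy+\int_{\|u\|>R}K(u)\,|f(x-hu)-f(x)|\,du.$$

At a Lebesgue point the first term tends to 0 with $h$. In case (iii) the second term vanishes for large $R$. In case (ii) it is at most $(\sup f)\int_{\|u\|>R}K$, which is arbitrarily small for large $R$. This settles both cases, without using $\int f=1$.

In case (i), $f$ is bounded on a closed ball $B$ with center $x$ and some radius $r>0$. Case (ii) applies to $f1_B$. The rest of $f$ contributes

$$\int_{B^c}K_h(x-y)f(y)\,dy\le r^{-d}\sup_{\|u\|>r/h}\|u\|^dK(u)\to0.\qquad∎$$
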